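\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Sone}{\mathcal{S}_1}
\newcommand{\Stwo}{\mathcal{S}_2}

\title{A Short Proof of the Optimal Design Theorem\\ for Secure Two-Layer IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network must stay connected after any $k_1$ of its non-protected links are removed, and its critical layer must stay connected after any $k_2\geq k_1$ are removed. Chen, Touati and Zhu showed, under size and parity conditions on the layers and the threat levels, that one of three designs has minimum cost, and they found the price thresholds between the designs. We give a short, self-contained proof of their theorem under the same conditions. For the lower bound, we distribute the cost of an arbitrary resistant network among its nodes and ask which nodes pay less than the price of a protected link. Three cases arise, and they give exactly the costs of the three designs. One elementary lemma on rings then shows that the designs resist the attacks. It also covers the case $k_2=k_1+1$, where the original construction needs an additional argument.
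\end{abstract}

\begin{IEEEkeywords}
Network Design, Two-Layer Networks, Protected Links, Edge Connectivity, Charging Argument
\end{IEEEkeywords}

\section{Introduction}
The devices in an Internet of Things (IoT) network are seldom equally important. A few aerial relays, for instance, may have to stay in contact under heavier jamming than the ground units that they serve. A designer can defend such a network by adding ordinary links, or by buying protected links that no attack can remove. The question is which combination costs least.

Chen, Touati and Zhu \cite{CTZ} answered this question for two layers, under the size and parity conditions listed in \eqref{eq:H} below. By their main theorem \cite[Prop.~3]{CTZ}, it is optimal to protect a tree on all nodes, to protect a tree on the critical layer only, or to protect nothing. Their proof contracts the protected links and solves a minimization problem in three variables for each possible number of protected links. It then compares the resulting piecewise linear bound with lines of equal cost, and appeals to Harary's theorem to attain the bound.

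This paper reproves the theorem under the same conditions. Its contributions are the following.
\begin{enumerate}
\item We bound the cost directly, by letting each node pay a share of it. The number of protected links is never fixed and no auxiliary optimization problem is solved. The argument uses none of the size and parity conditions and has no case distinction on the prices.
\item We verify the designs with one lemma, proved by listing disjoint paths between two adjacent nodes. No outside result is used.
\item We complete the construction for $k_2=k_1+1$. The argument in \cite{CTZ} superposes two networks, and here the second is only a matching. It is disconnected when the critical layer has four or more nodes, and not every matching works.
\end{enumerate}

\subsection{Related Work}
Dziubi\'nski and Goyal \cite{DG} studied the joint design and defense of a network against attacks on nodes. Bravard, Charroin and Touati \cite{BCT} treated attacks on links in a single layer, and \cite{CTZ} builds on their method. Counting the links that leave each protected component, as we also do, goes back to these last two papers. The model, the theorem and the three designs are due to \cite{CTZ}, whose proof is the only earlier one that we know.

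Without protected links, the sparsest networks of given connectivity were found by Fulkerson and Shapley \cite{FS} and by Harary \cite{Harary}. Our rings are the Harary networks of even degree, and joining opposite nodes is Harary's device for odd degree. The content of Lemma~\ref{lem:ring} is classical; see \cite{Harary} and, for finer results on minimum cuts of circulant graphs, \cite{BW}. Charging half of each link to each of its ends, and superposing cycles on nested sets of nodes, both appear in the network synthesis of Gomory and Hu \cite{GH}. What we add is the payment argument of Proposition~\ref{prop:lower} and the treatment of odd $k_2-k_1$ in Proposition~\ref{prop:designs}.

Safe and unsafe links with arbitrary costs are studied, through approximation algorithms, under the name of flexible graph connectivity \cite{AHM,CJK}. The tiers in \cite{CJK} are classes of links, whereas the layers here are classes of nodes.

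\subsection{Organization of the Paper}
Section~\ref{sec:model} states the design problem. Section~\ref{sec:results} contains the whole proof. Section~\ref{sec:cases} works through two examples, and Section~\ref{sec:end} closes the paper.

\section{Two-Layer Network Design Formulation}\label{sec:model}
The node set $V$ is the disjoint union of layers $\Sone$ and $\Stwo$, of sizes $n_1,n_2\geq1$, and $n=n_1+n_2$. A \emph{network} is a simple graph on $V$ in which every link is either \emph{protected}, at cost $c_P>0$, or \emph{non-protected}, at cost $c_{NP}>0$. Given integers $0\leq k_1\leq k_2$, a network is \emph{resistant} if
\begin{itemize}
\item[(a)] after the removal of any set of at most $k_1$ non-protected links, any two nodes are still joined by a path;
\item[(b)] after the removal of any set of at most $k_2$ non-protected links, any two nodes of $\Stwo$ are still joined by a path, which may pass through $\Sone$.
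\end{itemize}
A resistant network of minimum cost is \emph{optimal}. As in \cite{CTZ}, $s^D_p$ denotes any resistant network that has $p$ protected links and, subject to this, as few non-protected links as possible. Thus, if some network with $p$ protected links is optimal, then so is every $s^D_p$.

We put
\[
a=k_1+1,\qquad b=k_2+1,\qquad t=2c_P/c_{NP},
\]
and choose the unit of cost so that a non-protected link costs $2$ and a protected link costs $t$. The conditions of \cite[Prop.~3]{CTZ} then read
\begin{equation}\label{eq:H}
\begin{gathered}
n_1\geq a,\qquad n_2\geq b-a+1,\qquad n_1\geq an_2/2,\\
a \text{ and } bn_2 \text{ are even.}
\end{gathered}
\end{equation}

A link \emph{leaves} a set $X\subseteq V$ if exactly one of its ends is in $X$, and $d(X)$ is the number of such links. The set $X$ \emph{splits} a set $Y$ if $Y$ has nodes both inside and outside $X$. A network is resistant if and only if every set $X$ that no protected link leaves satisfies
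\begin{equation}\label{eq:cut}
\begin{aligned}
d(X)&\geq a &&\text{if $X$ splits $V$,}\\
d(X)&\geq b &&\text{if $X$ splits $\Stwo$.}
\end{aligned}
\end{equation}
Indeed, if $X$ violates \eqref{eq:cut}, then removing the links that leave $X$ is a successful attack. Conversely, if an attack violates (a) or (b) by separating two nodes, then the component of either node after the attack violates \eqref{eq:cut}.

\section{Analytical Results and Optimal Design}\label{sec:results}
We show that, under \eqref{eq:H}, the minimum cost is the least of
\begin{align*}
K_T&=t(n-1),\\
K_M&=t(n_2-1)+a(n_1+1),\\
K_R&=an_1+bn_2.
\end{align*}
These will be the costs of a tree, a mixed design and a ring design, respectively.

\subsection{A Lower Bound on the Cost}

\begin{proposition}\label{prop:lower}
Every resistant network has cost at least $\min\{K_T,K_M,K_R\}$.
\end{proposition}

\begin{proof}
Call the connected components of the protected links \emph{blocks}; a node on no protected link is a block by itself. Pick any node of each block as its \emph{leader}. Let the leader of a block $B$ pay $d(B)$, and let every other node pay $t$. The total payment is at most the cost of the network, because $B$ contains at least $|B|-1$ protected links, and a link between two blocks costs $2$ and is counted twice.

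Call a node \emph{cheap} if it pays less than $t$. Only leaders can be cheap. We make two observations.

\emph{If two nodes are cheap, then every node pays at least $a$.} There are then at least two blocks, so every leader pays at least $a$ by \eqref{eq:cut}. Some leader is cheap, so $t>a$, which covers the other nodes.

\emph{If two nodes of $\Stwo$ are cheap, then every node of $\Stwo$ pays at least $b$.} At least two blocks then meet $\Stwo$, so every leader in $\Stwo$ pays at least $b$ by \eqref{eq:cut}. One of these leaders is cheap, so $t>b$.

Now add up the payments.
\begin{itemize}
\item If at most one node is cheap, the total is at least $t(n-1)=K_T$.
\item If at least two nodes are cheap, but at most one is in $\Stwo$, it is at least $t(n_2-1)+a(n_1+1)=K_M$.
\item If at least two nodes of $\Stwo$ are cheap, it is at least $an_1+bn_2=K_R$.\qedhere
\end{itemize}
\end{proof}

\subsection{Networks with $n-1$, $n_2-1$ and $0$ Protected Links}

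\begin{definition}
Let $h\geq0$, and place $m\geq2h+1$ nodes around a circle. The \emph{ring of reach $h$} joins each node by non-protected links to the $h$ nearest nodes on each side. An \emph{arc} is a set of consecutive nodes.
\end{definition}

All degrees in this ring equal $2h$. Note that, in our unit, non-protected links cost exactly the sum of their contributions to the degrees.

\begin{lemma}\label{lem:ring}
If $X$ splits the nodes of a ring of reach $h$, then $d(X)\geq2h$. If moreover $h\geq1$ and $X$ is not an arc, then $d(X)\geq2h+1$.
\end{lemma}

\begin{proof}
We may assume $h\geq1$. Number the nodes around the circle modulo $m$ so that $0\in X$ and $1\notin X$. Consider the following $2h$ paths from $0$ to $1$:
\begin{itemize}
\item the single link $0,1$;
\item the paths $0,v,1$ for $2\leq v\leq h$ and for $m-h<v<m$;
\item the path $0,\ m-h,\ m-h-1,\ \dots,\ h+1,\ 1$.
\end{itemize}
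Each node other than $0$ and $1$ lies on exactly one of them, so they share no link. Each path takes a step from $X$ to its complement, so $d(X)\geq2h$.

If $X$ is not an arc, there is also some $j\neq0$ with $j\in X$ and $j+1\notin X$. None of the paths steps from $j$ to $j+1$ in this direction, so the link $(j,j+1)$ has not yet been counted.
\end{proof}

\begin{proposition}\label{prop:designs}
Under \eqref{eq:H}, there are resistant networks with
\begin{itemize}
\item[(i)] $n-1$ protected links and cost $K_T$;
\item[(ii)] $n_2-1$ protected links and cost $K_M$;
\item[(iii)] no protected link and cost $K_R$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take a protected spanning tree.

(ii) Take a protected tree on $\Stwo$, and a ring of reach $a/2$ on the $n_1+1\geq a+1$ nodes consisting of $\Sone$ and one node of $\Stwo$. The cost is $K_M$. A set that no protected link leaves does not split $\Stwo$. If it splits $V$, it therefore splits the ring, and Lemma~\ref{lem:ring} gives \eqref{eq:cut}.

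(iii) Since $n_1\geq an_2/2$, we can place all nodes around a circle so that each node of $\Stwo$ is followed by at least $a/2$ nodes of $\Sone$. Put $g=\lfloor(b-a)/2\rfloor$ and give $\Stwo$ the inherited cyclic order. Take as non-protected links
\begin{itemize}
\item the ring of reach $a/2$ on $V$;
\item the ring of reach $g$ on $\Stwo$;
\item if $b$ is odd, so that $n_2$ is even, the \emph{diameters} joining each node of $\Stwo$ to the node $n_2/2$ places further along $\Stwo$.
\end{itemize}
The rings exist because $n\geq a+1$ and $n_2\geq b-a+1\geq2g+1$. No link is repeated, since the first ring joins no two nodes of $\Stwo$ and $n_2/2>g$. The degrees are $a$ on $\Sone$ and $b$ on $\Stwo$, so the cost is $K_R$.

By Lemma~\ref{lem:ring}, $d(X)\geq a$ if $X$ splits $V$, and $d(X)\geq a+2g$ if $X$ splits $\Stwo$. This proves \eqref{eq:cut} for even $b$. For odd $b$, we need one more link leaving a set $X$ that splits $\Stwo$. If $X$ is not an arc of $V$, Lemma~\ref{lem:ring} provides it in the first ring. If $X$ is an arc, then $\Stwo\cap X$ and $\Stwo\setminus X$ are nonempty arcs of $\Stwo$. One of them has at most $n_2/2$ nodes, so it contains no two opposite nodes, and a diameter leaves $X$.
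\end{proof}

\subsection{Optimal Strategy}
The theorem of \cite{CTZ} now follows by comparing three numbers.

\begin{proposition}[Main theorem]\label{prop:main}
Under \eqref{eq:H}, the minimum cost of a resistant network is $\min\{K_T,K_M,K_R\}$, and the following hold.
\begin{itemize}
\item[I)] Let $k_2>k_1$, and put
\[
\tau_1=a+\frac{a}{n_1},\qquad \tau_2=b+\frac{b-a}{n_2-1}.
\]
Then $s^D_0$ is optimal if $t\geq\tau_2$, $s^D_{n_2-1}$ is optimal if $\tau_1\leq t<\tau_2$, and $s^D_{n-1}$ is optimal if $t<\tau_1$.
\item[II)] Let $k_2=k_1$. Then $s^D_0$ is optimal if $t\geq an/(n-1)$, and $s^D_{n-1}$ is optimal otherwise. If $n_2\geq2$, then $s^D_{n_2-1}$ is never optimal.
\end{itemize}
\end{proposition}

\begin{proof}
Propositions~\ref{prop:lower} and~\ref{prop:designs} give the minimum cost. To see which design attains it, note that
\begin{align*}
K_T-K_M&=n_1(t-a)-a,\\
K_M-K_R&=(n_2-1)(t-b)-(b-a).
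\end{align*}

I) Here $n_2\geq2$ by \eqref{eq:H}. The two differences have the signs of $t-\tau_1$ and $t-\tau_2$, and $\tau_1\leq a+1\leq b<\tau_2$. The three claims follow.

II) Here $b=a$. If $t\leq a$, then $K_M>K_T$. If $t>a$, then $K_M\geq K_R$, strictly when $n_2\geq2$. So the minimum is the lesser of $K_T=t(n-1)$ and $K_R=an$, which gives the threshold. Finally, $s^D_{n_2-1}$ has at least $n_1+1\geq2$ blocks, each left by at least $a$ links. It therefore costs at least $K_M$, which exceeds the minimum when $n_2\geq2$.
\end{proof}

\textit{\textbf{Remark:}} This is the whole of \cite[Prop.~3]{CTZ}. Regime~I is defined there by $a-n(b-a)\leq0$, which is equivalent to $b>a$ because $n>a$ (see also \cite[Cor.~3]{CTZ}). In Regime~II we thus have $b=a$. Its first subcase would then need $n_2<1$ and is empty, and the threshold $(an_1+bn_2)/(n-1)$ of its second subcase equals $an/(n-1)$. The condition $n_2\geq2$ in the last assertion is not written in \cite{CTZ}, but it is necessary: for $n_2=1$, the strategy $s^D_{n_2-1}$ is $s^D_0$ itself.

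\section{Case Studies}\label{sec:cases}

\subsection{A Battlefield Network}
The first example of \cite{CTZ} has $n_1=20$ soldiers, $n_2=5$ aerial vehicles, $k_1=5$ and $k_2=9$. The conditions \eqref{eq:H} hold, and
\[
K_T=24t,\qquad K_M=4t+126,\qquad K_R=170.
\]
The optimal design changes at $t=6.3$ and at $t=11$. These are the price ratios $c_P/c_{NP}=3.15$ and $5.5$ reported there.

\subsection{Threat Levels that Differ by One}
Let $n_1=n_2=4$, $k_1=1$ and $k_2=2$, so that \eqref{eq:H} holds. In Proposition~\ref{prop:designs}(iii), the first ring is the cycle $0,1,\dots,7$ with $\Stwo=\{0,2,4,6\}$. The budget $K_R=20$ leaves room for two more links, which must form a perfect matching of $\Stwo$. If these are $(0,2)$ and $(4,6)$, then removing $(2,3)$ and $(7,0)$ separates node $0$ from node $4$. If they are the diameters $(0,4)$ and $(2,6)$, the network is resistant. So one cannot simply add the connectivities of the two superposed networks in this case. The second assertion of Lemma~\ref{lem:ring} supplies the missing step.

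\section{Conclusion}\label{sec:end}
We have reproved the optimal design theorem of \cite{CTZ}, under its original size and parity conditions, from a payment rule and a lemma on rings. The payment rule also explains the form of the answer: the three designs correspond to having at most one cheap node in the network, at most one in the critical layer, or several in the critical layer. The lower bound holds without \eqref{eq:H}, but we have not determined the optimum when \eqref{eq:H} fails. That case, and networks with more than two layers, are natural next steps.

\end{document}
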